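\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\def\dref#1{(\ref{#1})}
\def\R{\mathbf{R}}
\def\ee{\mathrm{e}}
\def\cL{\mathcal{L}}
\def\ip#1#2{\langle #1,#2\rangle}
\def\qed{\hfill$\blacksquare$}
\begin{document}

\begin{center}
{\LARGE\bf The Limit of Relative-State Protocols for Uniform $H_\infty$ Consensus of Multi-Axis Lipschitz Agents}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 0.8cm

{\noindent\small{\bf Abstract}: This paper asks how much nonlinearity and disturbance a consensus protocol can overcome when it sees only relative states. We consider $n$-th order agents moving along $d\geq n$ identical axes, which are coupled by a Lipschitz nonlinearity, and we require consensus to be uniform in the absolute state. The linear matrix inequality (LMI) of Li, Liu, Fu and Xie, with one scalar multiplier added, is shown to be necessary as well as sufficient, up to its boundary, for every nonlinearity with a given Lipschitz constant to admit a protocol with a given $H_\infty$ level. Beyond the boundary, one time-invariant nonlinearity rules out all well-posed, locally bounded, causal relative-state protocols. These may be nonlinear, dynamic, centralized, and designed with exact knowledge of the nonlinearity. We then show that relative information is strictly weaker than absolute information, which is not the case for linear agents. For a family of single-axis third-order agents with a parameter $a\geq1$, the critical Lipschitz constant lies between $1/(6a)$ and $1/a$ with relative states, and equals $1$ if each agent also samples its own state.

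}

\vskip 0.6cm
\section{Introduction}

A basic premise of consensus control is that agents can reach agreement by measuring only the differences between their states \cite{olfati,ren}. For identical linear agents this restriction does not affect solvability. If the agents are stabilizable, a static relative-state protocol works on every directed graph with a spanning tree, and otherwise no protocol works \cite{tuna,ma}.

For agents with Lipschitz nonlinearity, many sufficient conditions are available. Second-order agents are treated in \cite{yu}. Li, Liu, Fu and Xie \cite{li} reduce global consensus and $H_\infty$ consensus of agents of any order to LMIs of the size of one agent. Adaptive and dynamic protocols, again based on LMIs, are designed in \cite{liadaptive,amini}. These results do not tell whether an infeasible LMI calls for a better protocol or for more sensors. Necessary conditions for exponential synchronization are given by Andrieu, Jayawardhana and Tarbouriech \cite{andrieu}. They concern smooth static protocols that may use absolute states, and they involve a state-dependent metric, whereas the global sufficient condition in \cite{andrieu} uses a constant one.

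Limits that hold for all controllers have been studied in robust and adaptive control. Nonlinear controllers are no better than linear ones for $H_\infty$ control of linear plants \cite{khargonekar}, or for state feedback under integral quadratic constraints \cite{savkin}. They can be strictly better under parametric uncertainty \cite{blanchini,shakouri}. Critical Lipschitz constants for first-order discrete-time systems and networks are found in \cite{xieguo,capacity}. The lower bounds for uncertain plants in these works use the fact that the controller does not know the plant. They do not apply to a consensus protocol designed for a known, time-invariant nonlinearity.

In this paper we prove a converse to the results of \cite{li}. It covers all causal relative-state protocols that are well posed and locally bounded, with consensus understood uniformly in the absolute state. The agents have $d$ identical axes, each with $n$ states and $m$ inputs, where $d>n-m$ or $n-m\leq1$. When the Lipschitz constant exceeds the LMI threshold, we construct one nonlinearity for which no such protocol makes the consensus set Lyapunov stable. Below the threshold, the best worst-case $H_\infty$ level is the one given by the LMI with a scalar multiplier, except possibly at the jumps of that level. Thus memory, adaptation, additional links and exact knowledge of the model do not improve on a static linear protocol in the worst case. We also give single-axis agents for which one sample of each agent's own state per period raises the critical Lipschitz constant by an arbitrarily large factor.

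The proof has two parts. The first turns a dual solution of the LMI into a nuclear-norm instability function on which the control has no direct effect. The second stores time-varying perturbations in one static nonlinearity, in such a way that relative states reveal nothing about their future values. Repeating a system along several axes to make a stability test exact is an idea used in \cite{kharitenko}, and destabilizing nonlinearities for a fixed loop are obtained by duality in \cite{kharitenko,gyotoku}. Our step-by-step choice of a bad initial state is in the spirit of the resisting oracles of \cite{nemirovski} and of \cite{xieguo}.

Section 2 fixes the notation. Section 3 formulates the problem and proves sufficiency. Section 4 contains the main result. Section 5 compares relative and absolute information, and Section 6 concludes.

\section{Concepts and Notation}

For real matrices of equal size, $\ip{X}{Y}=\mathrm{tr}(X^TY)$ and $|X|^2=\ip XX$. For a tuple $x=(x_1,\dots,x_N)$, $|x|^2=\sum_i|x_i|^2$. An $N\times N$ matrix associated with the graph acts on the index $i$, and the system matrices act on each $x_i$. The induced norm of a linear map is $\|\cdot\|$, and $O(r)$ is the orthogonal group. With $\Pi=I_N-\frac1N\mathbf{1}\mathbf{1}^T$, we have
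\begin{equation}\label{pair}
|\Pi x|^2=\frac1{2N}\sum_{i,j}|x_i-x_j|^2 .
\end{equation}

A directed graph $\mathcal{G}$ on $N\geq2$ nodes has weights $a_{ij}\geq0$, with $a_{ii}=0$ and $a_{ij}>0$ when node $i$ receives information from node $j$. Its Laplacian is defined by $(\cL x)_i=\sum_ja_{ij}(x_i-x_j)$. The graph has a directed spanning tree if some node has a directed path to every other node. Let $\hat\cL$ be the restriction of $\Pi\cL$ to $\mathbf{1}^\perp$. Its eigenvalues are those of $\cL$ with one zero removed.

{\bf Lemma 1} \cite{ren}. If $\mathcal{G}$ has a directed spanning tree, then all eigenvalues of $\hat\cL$ have positive real parts.

{\bf Lemma 2} (Finsler, see \cite{boyd}). A quadratic form $q$ is negative definite on the kernel of a linear map $M$ if and only if $q(v)-c|Mv|^2$ is negative definite for all large $c$.

{\bf Lemma 3}. 1) A real Lipschitz function on a subset of a Euclidean space extends to the whole space with the same constant \cite{mcshane}.

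2) Let $G_j$ be countably many $\alpha$-Lipschitz maps between Euclidean spaces such that the sets $\{G_j\neq0\}$ are pairwise disjoint. Then $\sum_jG_j$ is $\alpha$-Lipschitz.

{\bf Proof.} In 2), the only nontrivial case is $G_i(x)\neq0$ and $G_j(y)\neq0$ with $i\neq j$. A segment is connected, so it cannot be covered by two disjoint open sets that both meet it. Hence some $v\in[x,y]$ has $G_i(v)=G_j(v)=0$, and $|G_i(x)-G_j(y)|\leq\alpha|x-v|+\alpha|v-y|=\alpha|x-y|$. \qed

\section{Global $H_\infty$ Consensus with Relative Information}

Consider $N$ identical agents
\begin{equation}\label{agent}
\dot x_i=Ax_i+D_1f(x_i)+Bu_i+D_2\omega_i,\qquad x_i\in E=\R^{n\times d},
\end{equation}
with inputs $u_i\in\R^{m\times d}$ and locally square integrable disturbances $\omega_i$. Each column of $x_i$ is called an axis. The function $f:E\to\R^{m_1\times d}$ may couple the axes and satisfies
\begin{equation}\label{lip}
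|f(x)-f(y)|\leq\alpha|x-y|,\qquad x,y\in E,
\end{equation}
with $\alpha>0$. The model of \cite{li} is the case $d=1$. Conversely, stacking the columns shows that \dref{agent} is an instance of that model for every $d$. Throughout, $(A,B)$ is stabilizable, $B$ has full column rank $m\geq1$, and $D_1\neq0$. The disagreement is $e=\Pi x$, and the performance variable is $z_i=Ce_i$, as in \cite{li}.

{\bf Definition 1}. A {\it relative protocol} assigns to each continuous function $e$ on an interval $[0,t]$ a set of admissible inputs $u$ on $[0,t]$, subject to the following conditions.
\begin{itemize}
\item[(1)] Admissibility is preserved by restriction to a shorter interval $[0,t']$.
\item[(2)] For every initial state and disturbance, the closed loop has exactly one solution on each interval $[0,t]$.
\item[(3)] For all $b,T>0$ there is $U(b,T)<\infty$ such that $\int_0^t|u|\leq U(b,T)$ whenever $t\leq T$, $|e|\leq b$ on $[0,t]$, and $u$ is admissible for $e$.
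\end{itemize}
The protocol has {\it linear growth} if one can take $U(b,T)=b\,U(1,T)$.

A relative protocol may depend on $f$ and on time, and it may use the entire past of all differences $x_i-x_j$, regardless of the graph. Well-posed dynamic and adaptive protocols satisfying (3) are included once the initial values of their internal states are fixed. Sets of inputs are allowed in order to cover discontinuous protocols.

{\bf Definition 2}. A protocol achieves {\it uniform consensus} if there are $\beta,\lambda>0$ such that all solutions satisfy
\begin{equation}\label{unif}
|e(t)|^2\leq\beta\ee^{-\lambda t}|e(0)|^2+\beta\int_0^t\ee^{-\lambda(t-s)}|\omega(s)|^2ds .
\end{equation}
It does so {\it with $H_\infty$ level $\gamma$} if, in addition, $e(0)=0$ implies $\int_0^T|z|^2\leq\gamma^2\int_0^T|\omega|^2$ for all $T$.

{\bf Remark 1}. The definition in \cite{li} asks only for convergence and for the gain bound from $x(0)=0$. Definition 2 is stronger, since its bounds do not depend on where the group is located. It is, however, what a quadratic Lyapunov function of $e$, as used in \cite{li}, provides. For $\omega=0$, \dref{unif} is the estimate that defines global uniform exponential synchronization in \cite{andrieu}.

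{\bf Algorithm 1}. Given $\alpha,\gamma>0$, construct the protocol
\begin{equation}\label{lin}
u_i=-cK\sum_{j=1}^Na_{ij}(x_i-x_j)
\end{equation}
in two steps.
\begin{itemize}
\item[1)] Find a matrix $Q>0$ and scalars $\mu,\tau>0$ such that
\begin{equation}\label{lmi}
\begin{bmatrix}AQ+QA^T-\tau BB^T+\mu\alpha^2D_1D_1^T&Q&QC^T&D_2\\
Q&-\mu I&0&0\\ CQ&0&-I&0\\ D_2^T&0&0&-\gamma^2I\end{bmatrix}<0,
\end{equation}
and put $K=(B^TQ^{-1}B)^{-1}B^TQ^{-1}$.
\item[2)] Take $c$ so large that the quadratic form \dref{form} below is negative definite.
\end{itemize}

For $\mu=1$, \dref{lmi} is the LMI in Algorithm 2 of \cite{li}. By Schur complements and Lemma 2, it is feasible if and only if, for some $Q>0$ and $\mu>0$, the matrix
$$\Phi(Q,\mu)=AQ+QA^T+\mu\alpha^2D_1D_1^T+\mu^{-1}Q^2+QC^TCQ+\gamma^{-2}D_2D_2^T$$
is negative definite on $\ker B^T$. Let $\gamma^*(\alpha)\in[0,\infty]$ be the infimum of the feasible $\gamma$. It is nondecreasing in $\alpha$. When $C=0$ and $D_2=0$, the multiplier can be scaled to one, and \dref{lmi} is equivalent to the condition in Algorithm 1 of \cite{li}:
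\begin{equation}\label{lmi0}
AQ+QA^T-\tau BB^T+\alpha^2D_1D_1^T+Q^2<0,\qquad Q>0,\quad\tau>0 .
\end{equation}
Let $\alpha^*\in(0,\infty]$ be the supremum of the $\alpha$ for which \dref{lmi0} is feasible. If $Q$ solves \dref{lmi0}, then $\Phi(\mu Q,\mu)$ is negative definite on $\ker B^T$ for small $\mu$ and then large $\gamma$. Hence $\gamma^*(\alpha)<\infty$ for $\alpha<\alpha^*$.

Sufficiency follows from a high-gain variant of the argument in \cite{li}. We include it because the lower bounds will be compared with it.

{\bf Theorem 1}. Suppose that $\mathcal{G}$ has a directed spanning tree and \dref{lmi} is feasible. Then Algorithm 1 can be completed, and \dref{lin} achieves uniform consensus with $H_\infty$ level $\gamma$ for every $f$ satisfying \dref{lip}.

{\bf Proof.} Note that $KB=I$. The matrix $S=Q^{-1}(I-BK)$ is symmetric, with $SB=0$ and $SQS=S$. Put $p=Se$ and $s=Ke$, so that $e=Qp+Bs$ and $B^Tp=0$. By Lemma 1, there is $H>0$ on $\mathbf{1}^\perp$ with $H\hat\cL+\hat\cL^TH=I$. The function
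$$V=\ip e{Se}+\ip s{Hs}=\ip p{Qp}+\ip s{Hs}$$
is positive definite in $e$. Let $g=\Pi(f(x_1),\dots,f(x_N))$ and $w=\Pi\omega$. Then $|g|\leq\alpha|e|$ by \dref{pair}, $|w|\leq|\omega|$, and $\dot e=Ae+D_1g+D_2w-cB\hat\cL s$. Therefore
\begin{equation}\label{form}
\dot V+|Ce|^2-\gamma^2|w|^2+\mu^{-1}\big(|e|^2-\alpha^{-2}|g|^2\big)=q(e,g,w)-c|s|^2,
\end{equation}
where the quadratic form $q$ does not depend on $c$. On the subspace $s=0$ we have $e=Qp$, and
$$q=\ip p{\Phi p}-\mu^{-1}\alpha^{-2}|g-\mu\alpha^2D_1^Tp|^2-\gamma^2|w-\gamma^{-2}D_2^Tp|^2,$$
which is negative definite. By Lemma 2, \dref{form} is negative definite for large $c$. Thus $\dot V+|z|^2\leq-\lambda V+\gamma^2|\omega|^2$ for some $\lambda>0$. Integration gives both requirements of Definition 2. \qed

\section{The Limit of Relative Protocols}

We first describe the way in which consensus fails above the threshold.

{\bf Definition 3}. The nonlinearity $f$ {\it defeats relative protocols} if the following hold with $\omega=0$, for every $N\geq2$ and every relative protocol.
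\begin{itemize}
\item[(1)] For all $b_0,b>0$, some solution has $|e(0)|=b_0$ and $|e(t)|>b$ at some time $t$.
\item[(2)] If the protocol has linear growth, then for every $b>1$ and every neighborhood of $x=0$, some solution stays in that neighborhood up to a time $t$ at which $|e(t)|\geq b|e(0)|>0$.
\end{itemize}

Property (1) excludes Lyapunov stability of the consensus set. Property (2) shows that the failure is not confined to large states.

{\bf Assumption 1}. Either $d\geq n-m+1$ or $n-m\leq1$.

This holds whenever $d\geq n$, and for second-order agents with any $d$. The following is the main result.

{\bf Theorem 2}. Let Assumption 1 hold.
\begin{itemize}
\item[1)] If $\alpha>\alpha^*$, then some $f$ satisfying \dref{lip} and $f(0)=0$ defeats relative protocols.
\item[2)] Suppose that \dref{lmi} is infeasible for a pair of positive numbers $(\alpha_0,\gamma_0)$, and let $\alpha>\alpha_0$. Then there is $f$ satisfying \dref{lip} and $f(0)=0$ such that, for every $N\geq2$, no relative protocol achieves uniform consensus with an $H_\infty$ level $\gamma<\gamma_0$.
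\end{itemize}

The proof rests on two lemmas, which are linked by the following notion. The function $W$ in it plays the role of a Chetaev function.

{\bf Definition 4}. Let $A_0:E\to E$ be linear. A {\it certificate} for $A_0$ consists of constants $\epsilon,\nu,\vartheta\geq0$ and a family $(P_R,\Delta_R,w_R)$ depending continuously on a parameter $R$ in a compact metric space $\mathcal{R}$. Here $P_R\in E$, $\Delta_R:E\to\R^{m_1\times d}$ is linear, and
$$B^TP_R=0,\qquad |w_R|\leq1,\qquad\ip{P_R}{D_2w_R}=\vartheta,$$
with $w_R=0$ if $\vartheta=0$. The function $W(X)=\max_R\ip{P_R}X$ must be nonnegative and not identically zero, and
\begin{equation}\label{cert}
\ip{P_R}X=W(X)\quad\Longrightarrow\quad\ip{P_R}{A_0X+D_1\Delta_RX}\geq\epsilon W(X)-\nu|CX| .
\end{equation}

{\bf Lemma 4}. Suppose that $d\geq n-m$, that \dref{lmi} is infeasible for $(\alpha_0,\gamma_0)$, and that $\alpha_1>\alpha_0$. Then $A$ has a certificate with $\|\Delta_R\|\leq\alpha_1$, $\nu=\vartheta/\gamma_0$ and $\epsilon+\vartheta>0$. The matrices $P_R$ vanish outside the first $n-m$ columns, and $\Delta_RX$ depends only on those columns of $X$. If $n-m=1$, then $\Delta_R$ does not depend on $R$.

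{\bf Proof.} Infeasibility implies $n>m$. Let the columns of $B_\perp$ be a basis of $\ker B^T$. For each vector $v$, the function $v^T\Phi(Q,\mu)v$ is jointly convex in $(Q,\mu)$. Hence the set
$$\{B_\perp^T\Phi(Q,\mu)B_\perp+M:\ Q>0,\ \mu>0,\ M\geq0\}$$
is convex. It does not meet the open cone of negative definite matrices. By separation, there is a nonzero $Z\geq0$ with $\mathrm{tr}(ZB_\perp^T\Phi B_\perp)\geq0$ for all $Q>0$ and $\mu>0$. Write $B_\perp ZB_\perp^T=pp^T$, where $p\in\R^{n\times r}$ has rank $r$ and $1\leq r\leq n-m$. Then $B^Tp=0$, and with $Y=Qp$,
$$2\ip p{AY}+\mu\alpha_0^2|D_1^Tp|^2+\mu^{-1}|Y|^2+|CY|^2+\gamma_0^{-2}|D_2^Tp|^2\geq0 .$$
Take the infimum over $\mu$, replace $Q$ by $tQ$, divide by $2t$, and take the infimum over $t>0$. With $\vartheta=|D_2^Tp|$ and $\nu=\vartheta/\gamma_0$, this gives
\begin{equation}\label{cone}
\ip p{AY}+\alpha_0|D_1^Tp|\,|Y|+\nu|CY|\geq0 .
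\end{equation}

By continuity, \dref{cone} holds for $Y=Qp$ with any $Q\geq0$. It therefore holds on the closed convex cone
$$\mathcal{K}=\{Y\in\R^{n\times r}:\ p^TY\text{ is symmetric and positive semidefinite}\}.$$
Indeed, if $p^TY>0$, then $Y=Qp$ for $Q=Y(p^TY)^{-1}Y^T$. Any other $Y\in\mathcal{K}$ is the limit of $Y+tp$ as $t\downarrow0$.

The left side of \dref{cone} is the maximum of $\ip{A^Tp+F}Y+\ip v{CY}$ over $|F|\leq\alpha_0|D_1^Tp|$ and $|v|\leq\nu$. Apply the minimax theorem, with $Y$ ranging over the unit ball of $\mathcal{K}$. We obtain one $F$ with $|F|\leq\alpha_0|D_1^Tp|$ such that $\ip{A^Tp+F}Y\geq-\nu|CY|$ on $\mathcal{K}$. Put $\epsilon=(\alpha_1-\alpha_0)|D_1^Tp|/|p|$ and $F_1=F+\epsilon p$. Then $|F_1|\leq\alpha_1|D_1^Tp|$ and
\begin{equation}\label{cone2}
\ip{A^Tp+F_1}Y\geq\epsilon\ip pY-\nu|CY|,\qquad Y\in\mathcal{K}.
\end{equation}

Let $\bar X$ denote the first $r$ columns of $X\in E$. For $R\in\mathcal{R}=O(r)$, define
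$$P_R=[\,pR\ \ 0\,],\qquad\Delta_RX=\frac{\ip{F_1R}{\bar X}}{|D_1^Tp|^2}\,D_1^TP_R,\qquad w_R=\frac{D_2^TP_R}{\vartheta},$$
where a quotient with zero denominator is set to zero. Then $\|\Delta_R\|\leq\alpha_1$ and $\ip{P_R}{D_1\Delta_RX}=\ip{F_1R}{\bar X}$. The function $W(X)=\max_R\mathrm{tr}(p^T\bar XR^T)$ is the sum of the singular values of $p^T\bar X$. A square matrix whose trace equals the sum of its singular values is symmetric and positive semidefinite. So, if $R$ attains the maximum, then $Y=\bar XR^T$ lies in $\mathcal{K}$. For this $Y$ we have $\ip pY=W(X)$ and $|CY|\leq|CX|$, and \dref{cone2} gives \dref{cert}.

If $\epsilon=\vartheta=0$, then \dref{cone} says that $\mathrm{tr}\,p^T(AQ+QA^T)p\geq0$ for all $Q>0$. This is impossible, because stabilizability provides $Q>0$ with $AQ+QA^T$ negative definite on $\ker B^T$. Finally, if $r=1$, then $R=\pm1$ and the two signs in $\Delta_R$ cancel. \qed

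A certificate describes an adversary that switches $\Delta_R$ in response to the protocol. The next lemma replaces this adversary by a fixed function, which the protocol is allowed to know.

{\bf Lemma 5}. Let $A_0$ have a certificate with $\|\Delta_R\|\leq\alpha_1<\alpha_2$. Assume that either $\Delta_R$ does not depend on $R$, or the following condition holds.
\begin{itemize}
\item[(S)] There is an orthogonal splitting $E=E_{\mathrm a}\oplus E_{\mathrm c}\oplus E_{\mathrm l}$, written $x=x^{\mathrm a}+x^{\mathrm c}+x^{\mathrm l}$, with $E_{\mathrm l}\neq0$. The subspaces $E_{\mathrm l}$ and $E_{\mathrm c}\oplus E_{\mathrm l}$ are $A_0$-invariant, the compression $A_{\mathrm c}$ of $A_0$ to $E_{\mathrm c}$ has an eigenvalue off the imaginary axis, and $\Delta_Rx=\Delta_Rx^{\mathrm a}$ for all $R$ and $x$.
\end{itemize}
Then there is an $\alpha_2$-Lipschitz $g$ with $g(0)=0$ such that the following hold for the agents
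$$\dot x_i=A_0x_i+D_1g(x_i)+Bu_i+D_2\omega_i .$$
\begin{itemize}
\item[1)] If $\epsilon>0$ and $\nu=\vartheta=0$, then $g$ defeats relative protocols.
\item[2)] If $\nu\gamma<\vartheta$, then for every $N\geq2$ no relative protocol achieves uniform consensus with $H_\infty$ level $\gamma$.
\end{itemize}

{\bf Proof.} Assume (S) first. The component $x^{\mathrm c}$ will serve as a clock, and $x^{\mathrm l}$ as a label that selects a switching sequence. Fix $\delta\in(0,1]$ with $\alpha_1(1+2\delta)\leq\alpha_2$.

{\it Step 1: One block of $g$.} Let $T$, $\rho$ and $1/h$ be positive integers with $h<1/6$. Choose a finite set $\mathcal{R}_h\subset\mathcal{R}$ such that each $P_R$ is within distance $h^2$ of some $P_{R'}$ with $R'\in\mathcal{R}_h$. A {\it word} is a sequence $\sigma=(\sigma_0,\dots,\sigma_{T/h-1})$ in $\mathcal{R}_h$. Let $\chi_k$ be the trapezoidal function that vanishes outside $(kh+h^2,(k+1)h-h^2)$ and equals one on $[kh+2h^2,(k+1)h-2h^2]$. Let $\pi$ be the nearest-point projection of $E_{\mathrm a}$ onto its ball of radius $\rho$.

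Choose a nonzero $y_0\in E_{\mathrm c}$ such that $\ee^{A_{\mathrm c}t}y_0$ tends to zero in one direction of time, and put $y(t)=\ee^{A_0t}y_0$. Then $y^{\mathrm a}=0$ and $y^{\mathrm c}(t)=\ee^{A_{\mathrm c}t}y_0$. This orbit is neither constant nor periodic, so it is injective with nonzero velocity. Its inverse on $y^{\mathrm c}([0,T])$ is therefore Lipschitz. Lemma 3 gives a Lipschitz function $\theta:E_{\mathrm c}\to\R$ with
$$\theta(y^{\mathrm c}(t))=t,\qquad0\leq t\leq T .$$
Replacing $y_0$ by $My_0$ and $\theta$ by $\theta(\cdot/M)$ for a large $M$, we may assume that $\theta$ has Lipschitz constant at most $\delta h^2/\rho$.

To each word attach a label $\ell_\sigma\in E_{\mathrm l}$ and the curve $x_\sigma(t)=y(t)+\ee^{A_0t}\ell_\sigma$. On $[0,T]$ we have $|\ee^{A_0t}\ell|\geq\ee^{-\|A_0\|T}|\ell|$. Hence, by choosing the labels successively and large enough, we obtain functions $\psi_\sigma:[0,\infty)\to[0,1]$ with the following properties. They have pairwise disjoint compact supports and Lipschitz constants at most $\delta/\rho$, and $\psi_\sigma(|x^{\mathrm l}|)=1$ on the tube
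$$\mathcal{T}_\sigma=\{x\in E:\ |x-x_\sigma(t)|\leq\rho\text{ for some }t\in[0,T]\}.$$
The supports can be placed beyond any prescribed number. Define the block
\begin{equation}\label{block}
G(x)=\sum_\sigma\psi_\sigma(|x^{\mathrm l}|)\sum_k\chi_k\big(\theta(x^{\mathrm c})\big)\,\Delta_{\sigma_k}\pi(x^{\mathrm a}).
\end{equation}
The operator $\sum_k\chi_k(t)\Delta_{\sigma_k}$ has norm at most $\alpha_1$ and is $\alpha_1h^{-2}$-Lipschitz in $t$. Also $|\pi|\leq\rho$ and $\pi$ is $1$-Lipschitz. So the term of \dref{block} that belongs to one word has Lipschitz constant at most $\alpha_1(1+2\delta)$. By Lemma 3, $G$ is $\alpha_2$-Lipschitz.

{\it Step 2: The function $g$.} Enumerate all triples $(T,\rho,h)$ by $j=1,2,\dots$. Construct their blocks $G_j$ so that the supports of the $\psi_\sigma$ of block $j$ lie in a compact interval $I_j\subset(1,\infty)$, with the $I_j$ pairwise disjoint. Next choose $s_j>0$ so small that the intervals $s_jI_j$ are pairwise disjoint subsets of $(0,1)$, and $s_j|x|\leq1/j$ on all tubes of block $j$. Put
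$$g(x)=\sum_jG_j(x)+\sum_js_jG_j(x/s_j).$$
By Lemma 3, $g$ is $\alpha_2$-Lipschitz. It vanishes where $x^{\mathrm a}=0$, and it equals $G_j$ on the tubes of block $j$. Steps 3 and 4 use only these three properties. In particular, each $x_\sigma$ is a motion of an agent with zero input and zero disturbance.

{\it Step 3: The protocol cannot read ahead.} Fix a relative protocol, a positive integer $T$, numbers $b,\kappa>0$, a point $X_0\in E$, and a unit vector $\eta\in\R^N$ orthogonal to $\mathbf{1}$. Choose an integer
$$\rho\geq\ee^{(\|A_0\|+\alpha_2\|D_1\|)T}\big(|X_0|+\|B\|U(b,T)+\|D_2\|T\big).$$
Note that $\rho$ does not depend on $h$, which will be chosen in Step 4. For each word $\sigma$ of the block $(T,\rho,h)$, consider the closed-loop solution with
\begin{equation}\label{data}
x_i(0)=x_\sigma(0)+\eta_iX_0,\qquad\omega_i(t)=\eta_iw_{\sigma_k}\quad\text{for }kh\leq t<(k+1)h .
\end{equation}
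It has $|e(0)|=|X_0|$ and $|\omega|\leq1$. By Gronwall's inequality, $\xi_i=x_i-x_\sigma$ satisfies $|\xi_i|\leq\rho$ on $[0,T]$ for as long as $|e|\leq b$. In the rest of this step and in Step 4, suppose that
\begin{equation}\label{bounded}
|e(t)|\leq b\quad\text{on }[0,T]\text{ for every word of this block.}
\end{equation}
Then all agents remain in their tube, and
\begin{equation}\label{dev}
\dot\xi_i=A_0\xi_i+D_1\sum_k\chi_k\big(\theta(y^{\mathrm c}(t)+\xi_i^{\mathrm c})\big)\Delta_{\sigma_k}\xi_i+Bu_i+D_2\omega_i,\qquad\xi_i(0)=\eta_iX_0 .
\end{equation}
The label does not occur in \dref{dev}, and $e=\Pi\xi$. Moreover, $|\theta(y^{\mathrm c}(t)+\xi_i^{\mathrm c})-t|\leq h^2$. Hence the $k$-th term of the sum vanishes unless $kh<t<(k+1)h$, and its factor $\chi_k$ equals one when $kh+3h^2\leq t\leq(k+1)h-3h^2$.

Let the words $\sigma$ and $\sigma'$ agree in positions $0,\dots,k-1$, and let $(\xi,u)$ belong to $\sigma$. On $[0,kh]$, the functions $x_{\sigma'}+\xi_i$ lie in $\mathcal{T}_{\sigma'}$ and solve the agent equations with the input $u$ and the data \dref{data} of $\sigma'$. Their disagreement is again $\Pi\xi$, so $u$ is admissible for it. By uniqueness, they form the closed-loop solution for $\sigma'$. Thus {\it the restriction of $\xi$ to $[0,kh]$ depends only on $\sigma_0,\dots,\sigma_{k-1}$.}

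{\it Step 4: Choice of the word.} Let $X=\sum_i\eta_i\xi_i=\sum_i\eta_ie_i$. Then $X(0)=X_0$, $|X|\leq|e|\leq b$ and $|CX|\leq|z|$. By Step 3, we can choose $\sigma_0,\sigma_1,\dots$ in $\mathcal{R}_h$ one after another so that
\begin{equation}\label{greedy}
\ip{P_{\sigma_k}}{X(kh)}\geq W(X(kh))-bh^2 .
\end{equation}
On $[kh,(k+1)h]$, equation \dref{dev} gives
$$\dot X=A_0X+D_1\Delta_{\sigma_k}X+B\sum_i\eta_iu_i+D_2w_{\sigma_k}+v(t),$$
where $|v|\leq\alpha_1\|D_1\|\rho\sqrt N$ and $v=0$ outside a set of measure $6h^2$.

Since $B^TP_R=0$, the input does not enter the derivative of $\ip{P_R}{X(t)}$. All these functions, and hence $W(X(t))$, are therefore Lipschitz in $t$ with a constant $c_1$ independent of $h$ and $R$. With \dref{greedy}, this shows that
$$W(X(t))-\ip{P_{\sigma_k}}{X(t)}\leq bh^2+2c_1h,\qquad kh\leq t\leq(k+1)h .$$
The set $\mathcal{R}\times\{|X|\leq b\}$ is compact and all terms in \dref{cert} are continuous. So the inequality in \dref{cert} holds at $(\sigma_k,X(t))$ up to an error $\varepsilon_h\geq0$ that tends to zero with $h$. Integrating and using \dref{greedy}, we get, for $kh\leq t\leq(k+1)h$,
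$$W(X(t))\geq\ip{P_{\sigma_k}}{X(t)}\geq W(X(kh))+\int_{kh}^t\big(\epsilon W(X)-\nu|CX|+\vartheta\big)-h\varepsilon_h-c_2h^2,$$
where $c_2$ is independent of $h$. The quantities $c_1$, $c_2$ and $\varepsilon_h$ depend on the protocol only through $\rho$. Take any $h$ with $T(\varepsilon_h+c_2h)\leq\kappa$. Summing over $k$, we conclude that if \dref{bounded} holds, then some word satisfies
\begin{equation}\label{growth}
W(X(t))\geq W(X_0)-\kappa+\int_0^t\big(\epsilon W(X)-\nu|z|+\vartheta\big),\qquad0\leq t\leq T .
\end{equation}
On the other hand, \dref{bounded} implies $W(X(T))\leq\bar Pb$, where $\bar P=\max_R|P_R|$.

{\it Step 5: Conclusions.} For 2), suppose that a relative protocol achieves uniform consensus with level $\gamma$. Take $X_0=0$, $\kappa=1$ and $b=\sqrt{\beta/\lambda}$. Then \dref{bounded} follows from \dref{unif}, and $\int_0^T|z|\leq\gamma T$ by the Cauchy--Schwarz inequality. So \dref{growth} gives $\bar Pb\geq(\vartheta-\nu\gamma)T-1$. This is false for large $T$.

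For 1), choose $X_0$ with $|X_0|=b_0$ and $W(X_0)>0$. Put $\kappa=W(X_0)/2$ and take $T$ with $\epsilon\kappa T>\bar Pb$. If \dref{bounded} held, then \dref{growth} would give first $W(X(t))\geq\kappa$ on $[0,T]$, and then $W(X(T))\geq\epsilon\kappa T>\bar Pb$. Hence \dref{bounded} fails. Since $w_R=0$, this is property (1) of Definition 3.

Now let the protocol have linear growth. Take $b_0=1<b$, choose $T$, $\rho$, $h$ as above, and let $j$ be the index of this triple. In the variables $x/s_j$ and $u/s_j$, the protocol is a relative protocol with the same function $U$. The nonlinearity becomes $g(s_jx)/s_j$, which has the three properties of Step 2 for block $j$. Hence some rescaled solution reaches $|e|=b$ from $|e(0)|=1$, and it lies in a tube of block $j$ until then. In the original variables, $|x_i|\leq1/j$ up to that time. We can make $j$ arbitrarily large by decreasing $h$, so property (2) holds.

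Finally, if $\Delta_R=\Delta$ for all $R$, take $g=\Delta$ and $x_\sigma=0$. Then \dref{dev} holds with the sum replaced by $\Delta\xi_i$, and the word affects only $\omega$. Steps 3--5 apply with $v=0$ and with any sufficiently small scale in place of $s_j$. \qed

{\bf Proof of Theorem 2.} We begin with 2). Choose $\alpha_0<\alpha_1<\alpha_2<\alpha$, and take the certificate of Lemma 4. If $n-m=1$, put $A_0=A$ and let $f=g$ be given by Lemma 5.

If $n-m\geq2$, then $n\geq3$, and by Assumption 1 the certificate does not involve the last axis. Choose $\varsigma>0$ such that $\varsigma\|D_1\|\leq\alpha-\alpha_2$ and $\tilde A=A+\varsigma D_1D_1^T$ has nonzero trace. Let $f_0$ be the linear map that applies $\varsigma D_1^T$ to the last column and sends the other columns to zero. Put $A_0x=Ax+D_1f_0(x)$. The same family is a certificate for $A_0$.

The matrix $\tilde A^T$ has an eigenvalue off the imaginary axis. Within the last axis, let $E_{\mathrm c}$ be spanned by the real and imaginary parts of a corresponding eigenvector, taken real if the eigenvalue is real. Let $E_{\mathrm l}$ be its orthogonal complement in that axis. Then $E_{\mathrm l}$ is $\tilde A$-invariant, it is nonzero because $n\geq3$, and $A_{\mathrm c}$ has the chosen eigenvalue. With $E_{\mathrm a}$ formed by the first $d-1$ axes, condition (S) holds. Let $g$ be given by Lemma 5. Then $f=f_0+g$ satisfies \dref{lip}, and the agents \dref{agent} are those of Lemma 5.

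In both cases, if $\vartheta>0$ and $\gamma<\gamma_0$, then $\nu\gamma<\vartheta$ and part 2) of Lemma 5 applies. If $\vartheta=0$, then $\nu=0$ and $\epsilon>0$. So $f$ defeats relative protocols, which excludes \dref{unif}.

For 1), choose $\alpha_0\in(\alpha^*,\alpha)$ and repeat the construction with $C=0$, $D_2=0$ and $\gamma_0=1$. Then $\vartheta=0$, and part 1) of Lemma 5 applies. \qed

{\bf Corollary 1}. Let Assumption 1 hold and fix $N\geq2$. For each $f$, take the infimum of the $H_\infty$ levels with which relative protocols achieve uniform consensus, with $\inf\emptyset=\infty$. Let $\Gamma(\alpha)$ be the supremum of this number over all $f$ satisfying \dref{lip}. Then
$$\lim_{\alpha_0\uparrow\alpha}\gamma^*(\alpha_0)\leq\Gamma(\alpha)\leq\gamma^*(\alpha).$$
In particular, $\Gamma(\alpha)=\gamma^*(\alpha)$ for all but at most countably many $\alpha$.

{\bf Proof.} The upper bound is Theorem 1. If $\alpha_0<\alpha$ and $0<\gamma_0<\gamma^*(\alpha_0)$, then Theorem 2 gives $\Gamma(\alpha)\geq\gamma_0$. A monotone function has at most countably many jumps. \qed

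{\bf Remark 2}. In Theorem 2 the nonlinearity is fixed first, and the protocol is designed for it afterwards. Only the initial state and the disturbance are chosen in response to the protocol. The matching upper bound uses the static protocol \dref{lin}, which knows nothing about $f$ except $\alpha$ and works on any graph with a directed spanning tree. The decoupled design of \cite{li}, in which the gain depends on the agent and the coupling strength on the graph, thus loses nothing in the worst case once the multiplier is included.

\section{Extension to Absolute Information}

It remains to see whether the obstruction lies in the actuators or in the measurements. This section shows that it can lie entirely in the measurements, even for $d=1$ and a scalar nonlinearity. Consider \dref{agent} with any $D_2$ and
\begin{equation}\label{ex}
d=1,\qquad A=\begin{bmatrix}a&1&0\\0&a&1\\0&0&a\end{bmatrix},\qquad
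B=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad D_1=\begin{bmatrix}1\\0\\0\end{bmatrix},\qquad a\geq1 .
\end{equation}
The coordinates of $x\in\R^3$ are written $x^{(1)},x^{(2)},x^{(3)}$, and $\phi_t$ denotes the flow of $\dot x=Ax+D_1f(x)$.

{\bf Lemma 6}. For the agents \dref{ex} with $\alpha<1$, there are $T,M>0$ with the following property. For all $x_0,v\in\R^3$, some input with $|u(t)|\leq M|x_0-v|$ steers an undisturbed agent from $x_0$ to $\phi_T(v)$ in time $T$.

{\bf Proof.} We first find $T$ and a smooth function $\varphi$, compactly supported in $(0,T)$, for which the solution of
\begin{equation}\label{comp}
\dot r=\varphi-\alpha\sqrt{r^2+\varphi^2+\dot\varphi^2}
\end{equation}
with $r(0)=0$ has $r(T)>0$. Fix $\bar\alpha\in(\alpha,1)$, and put $S(\varrho)=\sqrt{(1+\varrho^2)/(1-\varrho^2)}$. Starting from $\varrho=-\bar\alpha$ and $\varphi=1$, solve
$$\dot\varrho=1+(\varrho^2-\alpha)S(\varrho),\qquad\dot\varphi=-\varrho S(\varrho)\varphi .$$
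Since $1+\varrho^2+\varrho^2S^2=S^2$, the function $r=\varrho\varphi$ satisfies \dref{comp}. Also
$$\dot\varrho=1-\sqrt{1-\varrho^4}+(1-\alpha)S\geq1-\alpha .$$
So $\varrho$ reaches $\bar\alpha$ in finite time, when $\varphi$ has some value $\varphi_1>0$. Along this arc, $r$ moves from $-\bar\alpha$ to $\bar\alpha\varphi_1$.

Precede the arc by a short linear ramp of $\varphi$ from $0$ to $1$, and follow it by a short ramp from $\varphi_1$ to $0$. As their durations tend to zero, the changes of $r$ over the ramps tend to $-\alpha$ and $-\alpha\varphi_1$. Solutions of a scalar equation are ordered and $\bar\alpha>\alpha$, so $r(T)>0$ for short enough ramps. By Gronwall's inequality, $r(T)$ is continuous in $\varphi$ for the norm $\int(|\varphi|+|\dot\varphi|)$. We may therefore replace $\varphi$ by a smooth function with compact support.

Now let $\xi=\ee^{-at}(x-\phi_t(v))$. Then
$$|\dot\xi^{(1)}-\xi^{(2)}|\leq\alpha|\xi|,\qquad\dot\xi^{(2)}=\xi^{(3)},\qquad\dot\xi^{(3)}=\ee^{-at}u .$$
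If $\xi(0)=0$, take $u=0$. Otherwise, let $q$ be the cubic polynomial with $q(0)=\xi^{(2)}(0)$, $\dot q(0)=\xi^{(3)}(0)$ and $q(T)=\dot q(T)=0$. Apply $u=\ee^{at}(\ddot q+s\ddot\varphi)$, where $s\in\R$. Then $\xi^{(2)}=q+s\varphi$, so $\xi^{(2)}(T)=\xi^{(3)}(T)=0$. For $s\neq0$, the function $\xi^{(1)}/s$ is a supersolution of \dref{comp} with $\varphi+q/s$ in place of $\varphi$. By comparison and continuous dependence, there is $M_0$, independent of $x_0$ and $v$, such that $\xi^{(1)}(T)/s>0$ for $s=\pm M_0|\xi(0)|$. Since $\xi^{(1)}(T)$ is continuous in $s$, it vanishes between these two values. The smallest such $s$ gives the required input. \qed

The following protocol uses the same relative measurement as \dref{lin}, together with one sample of $x_i$ per period. The agents share a clock but exchange no other variables.

{\bf Algorithm 2}. Let $k_1=[1\ 0\ 1]$, $k_2=[0\ 1\ 1]$ and $k_3=[0\ 0\ 1]$. Given $c>0$ and $h\in(0,1]$, agent $i$ repeats two steps with period $3h+T$, where $T$ is from Lemma 6 and time is counted from the start of the period.
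\begin{itemize}
\item[1)] For $l=1,2,3$, apply $u_i=-\frac chk_l\sum_ja_{ij}(x_i-x_j)$ on $[(l-1)h,lh)$. Then read $x_i(3h)$ and define $v_i\in\R^3$ by
$$k_lv_i=k_lx_i(3h)-\int_{lh}^{3h}u_i\,dt,\qquad l=1,2,3 .$$
\item[2)] Apply the input of Lemma 6 with $x_0=x_i(3h)$ and $v=v_i$.
\end{itemize}

{\bf Theorem 3}. Consider the agents \dref{ex} on a graph with a directed spanning tree.
\begin{itemize}
\item[1)] If $\alpha\leq1/(6a)$, then a protocol \dref{lin} achieves uniform consensus for all $f$ satisfying \dref{lip}.
\item[2)] If $\alpha>1/a$, then some $f$ satisfying \dref{lip} defeats relative protocols.
\item[3)] If $\alpha<1$, then for every $f$ satisfying \dref{lip}, Algorithm 2 with large $c$ and small $h$ achieves uniform consensus. Its inputs satisfy $|u(t)|\leq M'\sup_{s\leq t}|e(s)|$ for some $M'$.
\item[4)] If $\alpha\geq1$, then for some $f$ satisfying \dref{lip} no protocol achieves consensus, whatever information it uses.
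\end{itemize}

{\bf Proof.} 1) Let
$$Q=\begin{bmatrix}Q_1&-b_1\\-b_1^T&q_3\end{bmatrix},\qquad
Q_1=\begin{bmatrix}\frac1{12a^3}&-\frac1{8a^2}\\[2pt]-\frac1{8a^2}&\frac1{4a}\end{bmatrix}>0,\qquad b_1=\begin{bmatrix}0\\1\end{bmatrix},$$
with $q_3$ so large that $Q>0$. The upper left $2\times2$ block of $AQ+QA^T+\alpha^2D_1D_1^T+Q^2$ equals $\mathrm{diag}(\alpha^2-\frac1{12a^2},-\frac12)+Q_1^2$. A positive semidefinite $2\times2$ matrix is at most twice its diagonal, so $Q_1^2\leq\mathrm{diag}(\frac{13}{288a^2},\frac5{32})$. The block is thus negative definite for $\alpha\leq1/(6a)$. By Lemma 2, \dref{lmi0} is feasible, and Theorem 1 applies with a large $\gamma$.

2) Choose $\alpha_1\in(1/a,\alpha)$. For $R=(R_1,R_2)\in\{-1,1\}^2$, put
$$P_R=[R_1\ \ \alpha_1R_2\ \ 0]^T,\qquad\Delta_RX=-\alpha_1R_1R_2X^{(3)},\qquad w_R=0 .$$
Then $B^TP_R=0$ and $W(X)=|X^{(1)}|+\alpha_1|X^{(2)}|$. If $R$ attains the maximum, then
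$$\ip{P_R}{AX+D_1\Delta_RX}=aW(X)+R_1X^{(2)}\geq(a-1/\alpha_1)W(X).$$
This is a certificate for $A$ with $\epsilon>0$ and $\nu=\vartheta=0$. Condition (S) holds with $E_{\mathrm l}$, $E_{\mathrm c}$ and $E_{\mathrm a}$ spanned by the first, second and third coordinate vectors. Apply Lemma 5 with $\alpha_2=\alpha$.

3) Consider one period, and let $\Omega$ be the $L_2$ norm of $\omega$ over it. The constants $c_1,\dots,c_4$ below do not depend on $c$, $h$ or the solution. In the $l$-th interval of step 1),
$$\dot e=-\frac ch(\hat\cL\otimes Bk_l)e+v,\qquad|v|\leq\Lambda|e|+\|D_2\||\omega|,\qquad\Lambda=\|A\|+\alpha .$$
Since $k_lB=1$, the matrix $Bk_l$ is idempotent, and
$$\exp(-s\hat\cL\otimes Bk_l)=I\otimes(I-Bk_l)+\ee^{-s\hat\cL}\otimes Bk_l .$$
By Lemma 1, this is bounded for $s\geq0$. Variation of constants and Gronwall's inequality give $|e|\leq c_1(|e(0)|+\Omega)$ on $[0,3h]$. Put $\varepsilon=\|\ee^{-c\hat\cL}\|+h$. Since $k_l(I-Bk_l)=0$, the same formula gives
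$$|k_le(lh)|\leq c_2(\varepsilon|e(0)|+\Omega).$$
By the definition of $v_i$ and $k_lB=1$,
$$k_lv_i=k_lx_i(lh)+k_l\int_{lh}^{3h}\big(Ax_i+D_1f(x_i)+D_2\omega_i\big)dt .$$
The $k_l$ are linearly independent. Applying $\Pi$ and \dref{pair}, we obtain
$$|\Pi(v_1,\dots,v_N)|\leq c_3(\varepsilon|e(0)|+\Omega).$$

At the end of step 2), $x_i$ differs from $\phi_T(v_i)$ by at most a constant times $\Omega$, and $\phi_T$ is $\ee^{\Lambda T}$-Lipschitz. So, by \dref{pair},
\begin{equation}\label{sample}
|e(3h+T)|\leq c_4(\varepsilon|e(0)|+\Omega).
\end{equation}
Fix $c$ and $h$ with $c_4\varepsilon\leq1/2$. The inputs in step 1) are bounded by a constant times $|e|$. Hence $|x_i(3h)-v_i|$, and with it the input in step 2), is bounded by a constant times $\sup_{[0,3h]}|e|$. This proves the input bound. By Gronwall's inequality and causality, it also bounds $|e(t)|$ within the period by a constant times $|e(0)|+(\int_0^t|\omega|^2)^{1/2}$. Squaring \dref{sample} and iterating over the periods gives \dref{unif}.

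4) For $f(x)=-x^{(2)}$ and $\omega=0$, we have $\dot x_i^{(1)}=ax_i^{(1)}$ for all inputs. \qed

{\bf Remark 3}. Take $a=100$. Some nonlinearity with Lipschitz constant $0.011$ then defeats every relative protocol, even on the complete graph. With samples of their own states, the agents can handle every nonlinearity with constant $0.99$ on any graph with a directed spanning tree. Algorithm 2 does not achieve this by regulating the agents to a prearranged trajectory: its inputs vanish along every synchronized motion.

\section{Conclusion}

For Lipschitz agents satisfying Assumption 1, the LMI of \cite{li} with a scalar multiplier describes, up to its boundary, the worst-case capability of all well-posed, locally bounded relative protocols for uniform $H_\infty$ consensus. A single-axis example shows that samples of the agents' own states can enlarge the admissible Lipschitz constant by an arbitrary factor. The lower bounds concern the worst nonlinearity with a given constant, so a particular $f$ may allow more, and they do not exclude convergence that is not uniform in the absolute state. The exact relative threshold for agents that violate Assumption 1 is not determined here.

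\end{document}
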